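# ON THE NUMBER OF TESTS NEEDED BY CAUCHY'S METHOD FOR MAKING THE GREATEST ERROR A MINIMUM, IN THE CASE OF TWO UNKNOWNS

Claude

*Autonomous unpublished manuscript*

Let $n$ observations depend on two unknowns $x,y$, with errors

$$e_i=a_i+b_ix+c_iy\qquad(i=1,\dots,n).$$

The greatest absolute error is the maximum $E(x,y)$ of the polynomials $\pm e_1,\dots,\pm e_n$, and the problem is to minimize it. Identical polynomials will be counted once. Call a polynomial *active* at a point if it equals $E$ there, and *dominant* if at some point it strictly exceeds all the others. Let $M_1$ be the number of dominant polynomials.

Cauchy's method¹ runs as follows.

1° Minimize $E$ on the line $y=0$, and take two active polynomials whose coefficients of $x$ have opposite signs.

2° Follow the line on which these two are equal, in the direction in which their value falls, until a polynomial that was below them catches up. The point reached is a *test*.

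3° If this point is not a minimum, repeat with a new pair that remains active as $y$ continues in the same direction.

A *system of the third order* is a point that is the unique solution of $f=g=h$, for three polynomials $f,g,h$ active at it. Any number of other polynomials may be active there too. There are finitely many such systems, say $M_3$. Every test is one of them, since the new polynomial meets the pair at just one point of their line. No test is repeated, since $y$ moves in one direction. Hence there are at most $M_3$ tests. Like Cauchy, we need nothing else about the method.

Cauchy's main result, his Theorem X, is that there are at most $2M_1$ tests, and hence at most $4n$. He reaches it through the inequality $M_3<2(M_1-1)$, by describing how the faces, edges and vertices of the polyhedron $z\ge E(x,y)$ fit together, proving Euler's relation for them, and counting the edges at each vertex. Euler's relation is still the usual route to such bounds.²

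The proof below replaces these steps by one linear identity, equation (1). It makes no use of edges and assumes no general position of the data. Theorems I and II contain the whole argument. They hold for any finite family of distinct real polynomials of degree at most one in $x,y$, with $E$ its maximum.

**THEOREM I.** — *At every system of the third order, at least three dominant polynomials are active.*

*Demonstration.* — Let $v$ be the system, and consider the coefficient pairs $(b,c)$ of the polynomials $a+bx+cy$ active at $v$. These pairs are distinct, because the polynomials are distinct and agree at $v$. They are not collinear, because some double equation $f=g=h$ among these polynomials has a unique solution. Their convex hull therefore has at least three corners.

Given a corner, choose $(s,t)$ so that $bs+ct$ is greater at that corner than at the other pairs. For small $\varepsilon>0$, the corresponding polynomial exceeds all the others at $v+\varepsilon(s,t)$: those active at $v$ by the choice of $(s,t)$, and the rest by continuity. So it is dominant. QED

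**THEOREM II.** — *If $M_3>0$, then $M_3\le 2M_1-4$. In every case, therefore, Cauchy's method makes at most $2M_1$ tests.*

*Demonstration.* — Turn the axes so that the finitely many systems of the third order have distinct values of $y$. This changes neither $M_1$ nor $M_3$. List the polynomials by increasing coefficient of $x$, breaking ties in any fixed way.

At each system $(\alpha,\beta)$ of the third order, choose three active dominant polynomials $f,g,h$, named in the order of the list, and *assign the system to the middle one, $g$*. The coefficient of $x$ in $g$ is a weighted mean of those in $f$ and $h$, with weights $\lambda$ and $1-\lambda$ in $[0,1]$. Hence, for some constant $\kappa$, we have identically

$$\lambda\,(g-f)+(1-\lambda)\,(g-h)=\kappa\,(y-\beta),\tag{1}$$

because the left side has no term in $x$ and vanishes at $(\alpha,\beta)$.

The left side is positive at a point where $g$ exceeds all the others, so $\kappa\ne0$. It is nonnegative wherever $g$ is active. Thus $\beta$ is the least value of $y$ on the set where $g$ is active if $\kappa>0$, and the greatest if $\kappa<0$.

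Each dominant polynomial therefore receives at most two systems. The first and the last of them receive none, so $M_3\le2(M_1-2)$. QED

*Geometric interpretation.* — The dominant polynomials correspond to the faces of the polyhedron $z\ge E(x,y)$, and the systems of the third order to its vertices. This polyhedron thus has fewer than twice as many vertices as faces.

*Remark on earlier proofs.* — The idea of counting vertices as the highest or lowest points of faces is not mine. The shortest earlier proof I know, and the closest to this one, is Seidel's, which descends from McMullen's work.³ In three dimensions it observes that, at a vertex with exactly three edges, two edges go up or two go down, and these span a face of which the vertex is the bottom or the top.

To obtain Cauchy's theorem in that way, one must know that two such edges span a face, and that a local extremum on a face is global. One must also treat vertices with more than three edges, either by examining how the faces surround them or by perturbing the planes and proving that the number of vertices does not fall. Proofs by sums of angles⁴ similarly begin by establishing a subdivision of the plane or the sphere into polygons.

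The simplification here is that none of this structure has to be established. Sorting one coefficient selects the face, and (1) proves the extremal property over the whole plane, however many planes meet at the vertex. Taking the middle of three is itself a familiar device, used for discarding lines from an envelope and for counting the triangles of a plane triangulation. I have not found the proof by (1) in print.

*Remark on the constant.* — The same count gives the classical bound $M_3\le2M_1-5$ when $M_3>0$. The convex hull of all the pairs $(b,c)$ then has at least three corners. For each corner, take the polynomial with that pair and the greatest constant term, and choose $(s,t)$, with $t\neq0$, so that $bs+ct$ is greatest at that corner alone. This polynomial exceeds all the others at $(Rs,Rt)$ for all large $R$. It is therefore dominant, and $y$ is unbounded on the set where it is active, so it receives at most one system. At least one of these polynomials is neither first nor last among the dominant ones, which lowers the bound by one.

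We return to the family $\pm e_1,\dots,\pm e_n$. Since $M_1\le2n$, Theorem II already contains Cauchy's limit of $4n$ tests. Because the polynomials come in opposite pairs, equation (1) also allows this limit to be halved.

**Corollary.** — *For $n\ge1$ observations and two unknowns, there are at most $2n-2$ systems of the third order, and hence at most $2n-2$ tests.*

*Demonstration.* — Make the assignment of Theorem II, ordering the polynomials lexicographically by $(b,c,a)$ in the turned axes. Changing signs reverses this order. The first and last polynomials of the whole list therefore come from a single observation, and that observation receives no system.

It remains to show that any other pair $g,-g$ receives at most two systems in all. This is clear unless one of the two, say $g$, receives two systems, with ordinates $\beta<\beta'$. In that case the constant $\kappa$ is positive for the first and negative for the second. At a point where $-g$ is active, $g=-E$ is the least of all the polynomials, so the left side of (1) is at most zero for both systems. Such a point would satisfy both $y\le\beta$ and $y\ge\beta'$, which is impossible. Hence $-g$ is nowhere active and receives nothing. QED

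*Remark.* — As a bound on $M_3$, the number $2n-2$ is attained for every $n\ge3$. Take as errors the constant $1$ and the polynomials

$$x\cos\frac{k\pi}{n-1}+y\sin\frac{k\pi}{n-1}\qquad(k=1,\dots,n-1).$$

The constant is active on a regular polygon with $2n-2$ corners, each of which is a system of the third order. I do not claim that the number of tests attains this bound.

---

¹ A. Cauchy, *Sur le système des valeurs qu'il faut attribuer à deux élémens déterminés par un grand nombre d'observations…*, Bulletin de la Société Philomatique (1824), 92–99; Œuvres, Ser. II, 2, 312–322. English translation by R. J. Pulskamp (2010). The terms "test" and "system of the third order", and the symbols $M_1,M_3$, are taken from there.

² See, for example, the introduction of V. Kaibel, R. Mechtel, M. Sharir and G. M. Ziegler, *The simplex algorithm in dimension three*, arXiv:math/0309351.

³ R. Seidel, *The upper bound theorem for polytopes: an easy proof of its asymptotic version*, Computational Geometry 5 (1995), 115–116; P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika 17 (1970), 179–184.

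⁴ This approach goes back to Descartes. See the entry "Sum of Angles" among the proofs of Euler's formula collected by D. Eppstein in *The Geometry Junkyard*.
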